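# Stability Forces Weak Log-Concavity: A Sharp Converse to $\mathcal W_2$ Guarantees for Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak log-concavity is a common sufficient condition for Wasserstein guarantees for score-based generative models (SGMs) with multimodal data. We prove a converse. Suppose that any two runs of the backward diffusion, with errors $\mathcal E$ and $\mathcal E'$, produce laws within $\mathcal W_2$-distance $\Delta+\sigma(\mathcal E+\mathcal E')$. Once the noise exceeds $\sigma$ by a factor polylogarithmic in the dimension, the noised data are close in total variation to an $(\alpha,M)$-weakly log-concave law with $2\sqrt M/\alpha$ essentially at most $\Delta$. This noise level does not depend on $\Delta$, so the modes may remain arbitrarily far apart. In the other direction, weak log-concavity implies stability with $\Delta=2\sqrt M/\alpha$, so the leading constants match. For arbitrary data, this identifies the best weak log-concavity parameter along the Ornstein–Uhlenbeck flow, up to a time shift of order $\log\log d$. A shift of this order is unavoidable.

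## 1. Introduction

SGMs generate samples by reversing a diffusion that turns data into noise. The reversed drift is learned, and one wants to know for which data its errors have a controlled effect in Wasserstein distance.

**Weak log-concavity.** Gentiloni-Silveri and Ocello (2025) obtained such control without assuming log-concavity. They require the potential to be convex at large distances, with the hyperbolic tangent profile of Conforti (2024). This profile propagates along the Ornstein–Uhlenbeck (OU) flow, which eventually becomes strongly log-concave. Their condition concerns the gradient of a log-density at every pair of points, while their conclusion concerns only distances between laws. This raises the question of how much of the condition is forced by stability itself.

**Related literature.** Later work uses weak log-concavity to obtain better rates or to treat other samplers (Koike, 2026; Zhang et al., 2026; Gentiloni Silveri et al., 2026). In all these results it is a hypothesis.

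Closest to ours are results on the creation of log-concavity by the heat flow. They cover compactly supported laws (Lee and Vázquez, 2003; Bardet et al., 2018) and log-Lipschitz perturbations of strongly log-concave laws (Brigati and Pedrotti, 2025). Bounds of the first kind involve the diameter of the data, which is typically of order $\sqrt d$. Those of the second kind need pointwise information on the density. Brigati and Pedrotti also show that no tail condition ensures exact log-concavity in finite time.

**Contributions.** We deduce weak log-concavity from stability alone, with no density or regularity assumption (Theorem 3.3). The resulting parameter matches the direct implication (Proposition 3.2) to leading order. As applications, we obtain approximate weak log-concavity after noising for Gaussian mixtures with arbitrary covariances and for Lipschitz images of weakly log-concave laws. We also describe regime switching for arbitrary data.

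Section 2 fixes the model and Section 3 states the main result. Sections 4 and 5 treat mixtures and regime switching. Section 6 outlines the argument, and the appendices contain the proofs.

## 2. Score Generative Models

Let $p_t$ be the law at time $t$ of the OU process $dX_t=-X_t\,dt+\sqrt2\,dB_t$, started from $\pi_{\rm data}$ on $\mathbb R^d$. The backward drift is $b_t(x)=x+2\nabla\log p_t(x)$.

Fix $T>0$. A *run* is a continuous process on $[0,T]$ solving
$$dX_t=\big(b_{T-t}(X_t)+2e_t\big)dt+\sqrt2\,dB_t ,$$
where the score error $e$ is adapted. Its *output* is $\mathcal L(X_T)$, and its *error* $\mathcal E$ is given by
$$\mathcal E^2=\mathrm{KL}(\mathcal L(X_0)|p_T)+\mathbb E\int_0^T|e_t|^2dt .$$
As in Gentiloni-Silveri and Ocello (2025), the score error is measured along the generated trajectory.

Write $\gamma_u=\mathcal N(0,uI)$. We index the forward flow by the noise level $s=\sqrt{e^{2t}-1}$ and work with
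$$\mu_s=\pi_{\rm data}*\gamma_{s^2},$$
which is $p_t$ dilated by $e^t$. The letters $C,c$ denote positive universal constants that may change from line to line.

## 3. A converse guarantee for OU-based SGMs

We compare the following two assumptions.

**H1$(\alpha,M,L_U)$.** The law has a density $e^{-U}$ with $U\in C^1$. For all $x,y$, with $r=|x-y|$,
$$\alpha r^2-rf_M(r)\le\langle\nabla U(x)-\nabla U(y),x-y\rangle\le L_Ur^2,\qquad f_M(r)=2\sqrt M\tanh\big(r\sqrt M/2\big).$$

Here $\alpha>0$ and $M\ge0$. We call $2\sqrt M/\alpha$ the *range*, since the lower bound is positive beyond this distance.

**S$(\sigma,\Delta)$.** Any two runs with finite errors $\mathcal E,\mathcal E'$ have outputs within $\mathcal W_2$-distance $\Delta+\sigma(\mathcal E+\mathcal E')$.

The second assumption has a static form, by Föllmer's representation of entropy.

**Lemma 3.1.** *S$(\sigma,\Delta)$ holds if and only if, for all $\nu,\nu'$ of finite relative entropy,*
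$$\mathcal W_2(\nu,\nu')\le\Delta+\sigma\Big(\sqrt{\mathrm{KL}(\nu|\pi_{\rm data})}+\sqrt{\mathrm{KL}(\nu'|\pi_{\rm data})}\Big).\tag{1}$$

**Proposition 3.2.** *H1$(\alpha,M,L_U)$ implies S$\big(\sqrt{2/\alpha},\,2\sqrt M/\alpha\big)$.*

### 3.1 Main result

**Theorem 3.3.** *There are universal constants $C,L_0$ with the following property. Let $\pi_{\rm data}$ satisfy S$(\sigma,\Delta)$, let $\varepsilon\in(0,1)$, and let $L\ge L_0+\log(d/\varepsilon)$ be an integer. For every $s>0$ with $s\ge\sigma L^{11}$, there is a law $q$ such that $\mathrm{TV}(\mu_s,q)\le\varepsilon$ and $q$ satisfies H1 with*
$$\frac{1-1/L}{s^2}\le\alpha\le L_U\le\frac{1+1/L}{s^2},\qquad\frac{2\sqrt M}{\alpha}\le\Big(1+\frac CL\Big)\Delta+\frac sL .$$

**Remark 3.4.**

- There is no restriction on $\Delta/s$ or on the number of modes. The noise need not merge any of them.
- The coefficient $1$ of $\Delta$ is optimal. Two equally weighted atoms at distance $\Delta$ satisfy S$(0,\Delta)$. Any $q$ within $1/10$ of $\mu_s$ gives mass at least $3/20$ to each of two half-spaces at distance $\Delta$. Conditioning on them and applying Proposition 3.2 gives $2\sqrt M/\alpha\ge\Delta-C/\sqrt\alpha$.
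- Total variation does not increase under a Markov kernel. Hence the exact backward trajectory down to noise level $s$ agrees, with probability at least $1-\varepsilon$, with that of a model satisfying H1.

## 4. Gaussian mixture example

A law $\pi$ satisfies Talagrand's inequality $T_2(c)$ if $\mathcal W_2^2(\nu,\pi)\le2c\,\mathrm{KL}(\nu|\pi)$ for every $\nu$.

**Proposition 4.1.**

1. *Any mixture of laws that satisfy $T_2(\sigma^2/2)$ and have pairwise $\mathcal W_2$-distances at most $\Delta$ satisfies S$(\sigma,\Delta)$.*
2. *The image of a law satisfying S$(\sigma,\Delta)$ under a $K$-Lipschitz map between Euclidean spaces satisfies S$(K\sigma,K\Delta)$.*

Theorem 3.3 therefore applies to Gaussian mixtures with covariances bounded by $(\sigma^2/2)I$. The range is controlled by the Wasserstein diameter of the components.

It also gives a nonlinear Prékopa theorem. After noise of level $\sqrt{2/\alpha}\,L^{11}$, any $1$-Lipschitz image of a law satisfying H1 is close to a law satisfying H1, whose range is essentially no larger.

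**Remark 4.2.** One cannot take $\varepsilon=0$. Consider the equal mixture of $\mathcal N(0,\mathrm{diag}(1,2))$ and $\mathcal N(0,\mathrm{diag}(2,1))$, and set $a=1+s^2$, $b=2+s^2$. At $(x,x)$, the second derivative of $-\log\mu_s$ in direction $(1,-1)/\sqrt2$ is
$$\tfrac12(a^{-1}+b^{-1})-\tfrac12x^2(a^{-1}-b^{-1})^2 .$$
This is unbounded below, so H1 fails at every noise level. In particular, the extension to unequal covariances suggested in Section 4 of Gentiloni-Silveri and Ocello (2025) does not hold in its exact form.

## 5. Regime Switching

For arbitrary $\pi_{\rm data}$, define:

- $R_\varepsilon(s)$, the infimum of the ranges of H1 laws with $\alpha\ge1/(2s^2)$ within total variation $\varepsilon$ of $\mu_s$;
- $\Delta_\varepsilon(s)$, the infimum of $\Delta$ such that some law within total variation $\varepsilon$ of $\mu_s$ satisfies S$(2s,\Delta)$.

**Corollary 5.1.** *For every data distribution, $L$ as in Theorem 3.3, and $s'\ge3L^{11}s>0$,*
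$$\Delta_{2\varepsilon}(s')\le R_{2\varepsilon}(s')\le\Big(1+\frac CL\Big)\Delta_\varepsilon(s)+\frac{s'}L .$$

Multiplying the noise level by $3L^{11}$ takes OU time $O(\log L)$. Under S$(\sigma,\Delta)$ we obtain two regimes, both up to total variation $\varepsilon$.

**Weak log-concavity.** For $s\ge\sigma L^{11}$, the law $\mu_s$ satisfies H1 with the range given in Theorem 3.3.

**Log-concavity.** If also $s\ge(1+C/L)\Delta/2$, then $M<\alpha$ and $\mu_s$ is strongly log-concave.

The delay cannot be independent of the dimension.

**Proposition 5.2.** *For every large $d$, there is a law on $\mathbb R^d$ satisfying S$(C,0)$ with the following property. At $s=c(\log d)^{1/4}$, the law $\mu_s$ is at total variation more than $1/10$ from every H1 law with $M\le\alpha$.*

## 6. Sketch of the proof of the main result

**Decomposition.** We choose a label $J$ that maximizes $I(J;X+\tau Z)-\frac12I(J;X)$. Optimality forces each conditional law to satisfy $T_2$ after slight smoothing. Stability bounds the information in $J$, and so places almost all components within distance about $\Delta$ of one another.

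**A single component.** Its denoiser is close to a polynomial whose coefficient tensors are small in every matrix flattening. This controls the Hessian at typical points. Convexity needs more, because a segment between two typical points may be atypical. We therefore adapt the polynomial to the law of the moving point. Repeating the decomposition provides a path along which these laws conditionally satisfy a Poincaré inequality. The resulting two-point estimates, together with Brenier's theorem, produce a convex potential.

**Gluing.** On a common typical set, the component scores differ by at most about $\Delta$. A cutoff makes this true everywhere. The posterior weights of the components at two points at distance $r$ then differ by at most about $\tanh(\Delta r/4)$ in total variation. This yields the profile $f_M$ with $2\sqrt M\approx\Delta$.

## 7. Conclusions

Up to polylogarithmic smoothing and a small total variation error, weak log-concavity is equivalent to Wasserstein stability with an additive defect. The defect corresponds to the range $2\sqrt M/\alpha$. Remark 4.2 and Proposition 5.2 show that neither qualification can be removed. The optimal power of the logarithm lies between $1/4$ and $11$, and we do not determine it.

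# Appendix

Appendix A treats the examples and Appendix B the direct implications. Appendix C proves the main theorem, using the estimates of Appendix D.

Standard Gaussian vectors $Z$ are independent of everything else. A *label* is a finitely valued random variable, and $I(\cdot\,;\cdot)$ denotes mutual information. We write $\|\cdot\|_r$ for $L^r$ norms and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. We use the following standard facts (see Bakry et al., 2014).

- **(F1)** $T_2(c)$ tensorizes, becomes $T_2(K^2c)$ under $K$-Lipschitz maps, and its constants add under convolution. It implies the Poincaré inequality with constant $c$. For a centered vector, the latter gives $\|W\|_r\le Cr\sqrt{cd}$.
- **(F2)** A $(1/c)$-strongly log-concave law satisfies $T_2(c)$, Gaussian concentration, and the logarithmic Sobolev inequality $\mathrm{KL}\le\frac c2\,\mathrm{Fisher}$. Its convolution with $\gamma_u$ is $1/(c+u)$-strongly log-concave.
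- **(F3)** By convexity of relative entropy, $\mathrm{KL}(\nu*\gamma_u|\nu'*\gamma_u)\le\mathcal W_2^2(\nu,\nu')/(2u)$ and $I(W;W+\sqrt uZ)\le\mathbb E|W|^2/(2u)$.

## A. Examples

**Proof of Proposition 4.1.** Write $\pi=\int\pi_\theta\,dw(\theta)$, and reweight the joint law of $(\theta,x)$ by $(d\nu/d\pi)(x)$. By the chain rule, $\nu=\int\nu_\theta\,dw'$ with $\int\mathrm{KL}(\nu_\theta|\pi_\theta)\,dw'\le\mathrm{KL}(\nu|\pi)$. Thus $\nu$ is within $\sigma\sqrt{\mathrm{KL}(\nu|\pi)}$ of $\int\pi_\theta\,dw'$. Any two mixtures of the $\pi_\theta$ are within $\Delta$, which proves (1).

For the second claim, lift $\nu,\nu'$ by composing their densities with the map. This preserves relative entropy, so we can apply (1) and push the coupling forward. ∎

**Proof of Proposition 5.2.** Let $k=20s$ and $x_0=2k$. Define an even density $e^{-U}$ on $\mathbb R$ by
$$U'(x)=\min(x,k+10/s)\quad(0\le x\le x_0),\qquad U'(x)=\max(k-10/s,\,x/4)\quad(x>x_0).$$
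For large $s$ we have $x/4\le U'(x)\le x$ on $[0,\infty)$. The upper tail $\bar F$ therefore satisfies
$$e^{-C(1+x)^2}\le\bar F(x)\le Ce^{-U(x)}/(1+x).$$
Hence $e^{-U}\ge c\bar F\sqrt{\log(e/\bar F)}$, so the monotone map from $\gamma_1$ to this law is $C$-Lipschitz. Its $d$-fold product satisfies $T_2(C)$, and thus S$(C,0)$.

Let $g=e^{-U}*\gamma_{s^2}$ and $y(u)=x_0+ks^2+su$. Completing the square gives
$$g(y(u))\propto e^{-ksu}\,\mathbb E\,e^{\psi(u+Z)},\qquad\psi(w)=U(x_0)+ksw-U(x_0+sw).$$
Here $\psi(w)\le10|w|$, with equality for $|w|\le19$. For $|u|\le2$, the expectation lies between $\frac12e^{50+10|u|}$ and $2e^{50}\cosh(10u)$, and $g(y(u))\ge e^{-Cs^4}$. It follows that
$$g(y(u)+s)\,g(y(u)-s)\ge\frac{e^{20}}{40}\,g(y(u))^2\qquad(|u|\le1/10).\tag{2}$$

Draw $x\sim\mu_s$ and replace a uniformly chosen coordinate $x_i$ by $y(u)$, with $u$ uniform on $[-1/10,1/10]$. Each of $x$ and $x\pm se_i$ then has $\chi^2$-divergence at most $e^{Cs^4}/d$ from $\mu_s$. This tends to zero if $c$ is small.

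Suppose $\mathrm{TV}(\mu_s,q)\le1/10$. Then $q/\mu_s\in[1/2,2]$ outside a set of $\mu_s$-mass $3/10$. With positive probability, this bound holds at all three points. But H1 with $M\le\alpha$ gives
$$q(x+h)q(x-h)\le e^{2\sqrt M|h|-\alpha|h|^2}q(x)^2\le e\,q(x)^2,$$
which contradicts (2). ∎

## B. Propagation of the assumptions

**Proof of Lemma 3.1.** By Girsanov's theorem and data processing, the output $\nu$ of a run satisfies $\mathrm{KL}(\nu|\pi_{\rm data})\le\mathcal E^2$. Conversely, reweight the exact backward path law by $(d\nu/d\pi_{\rm data})(X_T)$. By the entropy representation of Föllmer (1985), this is a run with output $\nu$ and $\mathcal E^2=\mathrm{KL}(\nu|\pi_{\rm data})$. ∎

**Proof of Proposition 3.2.** We follow the coupling argument of Djellout et al. (2004). Under H1, $\nabla U$ is Lipschitz and $\pi=e^{-U}$ has Gaussian tails. Reweight the stationary Langevin diffusion on $[0,S]$ by $(d\nu/d\pi)(X_S)$. The new process ends with law $\nu$ and solves
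$$dX_t=(-\nabla U(X_t)+u_t)dt+\sqrt2\,dB_t,\qquad\mathrm{KL}(\mathcal L(X_0)|\pi)+\tfrac14\mathbb E\int_0^S|u_t|^2dt=\mathrm{KL}(\nu|\pi).$$
Do the same for $\nu'$, and couple the two processes along $B$. Their difference $h$ satisfies
$$\tfrac d{dt}|h_t|\le-\alpha|h_t|+2\sqrt M+|u_t|+|u_t'| .$$
By Grönwall's and the Cauchy–Schwarz inequalities,
$$\|h_S\|_2\le e^{-\alpha S}\|h_0\|_2+\frac{2\sqrt M}\alpha+\sqrt{\frac2\alpha}\Big(\sqrt{\mathrm{KL}(\nu|\pi)}+\sqrt{\mathrm{KL}(\nu'|\pi)}\Big).$$
The entropy bound and the Gaussian tails bound $\|h_0\|_2$ uniformly in $S$. Let $S\to\infty$. ∎

We also need the propagation result used by Gentiloni-Silveri and Ocello, rescaled to the heat flow.

**Lemma B.1** (Conforti, 2024; Conforti et al., 2025, Lemma 5.9). *If $q$ satisfies H1$(\alpha,M,L_U)$ and $u>0$, then $q*\gamma_u$ satisfies*
$$\mathrm{H1}\Big(\frac\alpha{1+\alpha u},\ \frac M{(1+\alpha u)^2},\ \frac1u\Big).$$
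*In particular, the range is unchanged.*

The upper bound $1/u$ holds for every convolution with $\gamma_u$.

**Proof of Corollary 5.1.** The first inequality is Proposition 3.2. For the second, take a law within $\varepsilon$ of $\mu_s$ that satisfies S$(2s,\Delta)$. Apply Theorem 3.3 to it at noise level $\sqrt{s'^2-s^2}\ge2sL^{11}$. ∎

## C. Main Theorem

From now on, $L$ is an integer larger than a universal constant, and $d\le e^L$.

### C.1 Decomposition

Call a finitely supported law $\pi$ on a Euclidean space *$(\tau,\theta)$-mixing* if
$$I(J;W+\tau Z)\le\theta I(J;W)$$
whenever $W\sim\pi$ and $J$ is a label. This is a strong data processing inequality, studied for Gaussian noise by Klartag and Ordentlich (2024). Its relation to convex envelopes appears in Anantharam et al. (2013). Decomposing a measure into concentrated pieces at a controlled entropy cost is an idea of Austin (2018).

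**Lemma C.1.** *Let $\tau>0$ and $0<\theta\le1/2$.*

1. *Every finitely valued $W$ admits a label $J$ whose conditional laws are all $(\tau,\theta)$-mixing. Moreover, $\theta I(J;W)\le I(J;W+\tau Z)$ holds conditionally on every event $\{J\in S\}$ of positive probability.*
2. *If $\pi$ is $(\tau,\theta)$-mixing, then $\pi*\gamma_{\tau^2}$ satisfies $T_2(12\tau^2)$.*

*Proof.* (1) Let $\phi(\pi)$ be the differential entropy of $\pi*\gamma_{\tau^2}$ minus $\theta$ times the Shannon entropy of $\pi$. For a label with weights $w_j$ and conditional laws $\pi_j$,
$$I(J;W+\tau Z)-\theta I(J;W)=\phi(\mathcal L(W))-\sum_jw_j\phi(\pi_j).$$
The function $\phi$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. A maximizing label therefore exists. Splitting a non-mixing $\pi_j$ would increase the objective. So would merging a set $S$ that violates the stated inequality.

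(2) Given $\nu\ll\pi$, take a binary label that has probability $u$ of being $1$, with conditional law $\nu$ on that event. Letting $u\to0$ in the mixing inequality gives
$$\mathrm{KL}(\nu*\gamma_{\tau^2}|\bar\pi)\le\theta\,\mathrm{KL}(\nu|\pi),\qquad\bar\pi=\pi*\gamma_{\tau^2}.$$

Let $\rho$ have finite entropy $H=\mathrm{KL}(\rho|\bar\pi)$. Reweight $(W,W+\tau Z)$ by $(d\rho/d\bar\pi)(W+\tau Z)$. Let $\nu$ be the new first marginal, and set $\rho'=\nu*\gamma_{\tau^2}$. The chain rule and the Gaussian $T_2$ inequality, applied conditionally on $W$, give
$$\mathcal W_2^2(\rho,\rho')\le2\tau^2H,\qquad\mathrm{KL}(\rho'|\bar\pi)\le\theta H.$$
The iterates of $\rho\mapsto\rho'$ converge to $\bar\pi$ in total variation. By lower semicontinuity, $\mathcal W_2(\rho,\bar\pi)\le\tau\sqrt{2H}/(1-\sqrt\theta)$. ∎

### C.2 A single component

**Proposition C.2.** *If $X$ satisfies $T_2(L^{-11})$, then there is a $\frac12$-strongly log-concave law $q$ with $\mathrm{KL}(\mathcal L(X+Z)|q)\le e^{-2L}$.*

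*Proof.* We may assume $\mathbb EX=0$. Let $Y=X+Z$ have density $e^{-V}$, and let $m(y)=\mathbb E[X|Y=y]$, so that $\nabla V=\mathrm{id}-m$. Lemma D.5 shows that for every coupling $(Y,Y')$ of $e^{-V}$ with itself, with $\ell=\|Y-Y'\|_2$,
$$\|m(Y)-m(Y')\|_2\le\frac CL\ell+e^{-10L},\qquad\big|\mathbb E\langle m(Y),Y'-Y\rangle\big|\le\frac CL\ell^2+e^{-10L}.\tag{3}$$

Set $a(y)=y/2-m(y)$. By Brenier's theorem, there is a convex $\varphi$ such that $\nabla\varphi$ optimally transports $\mathcal L(Y)$ to $\mathcal L(a(Y))$. It is finite everywhere, since $Y$ has full support. Choose $Y'$ with the law of $Y$ such that $a(Y')=\nabla\varphi(Y)$. Optimality and (3) give
$$0\ge\mathbb E\langle a(Y'),Y'-Y\rangle\ge\Big(\frac14-\frac CL\Big)\ell^2-e^{-10L}.$$
Thus $\ell\le3e^{-5L}$. Using (3) again,
$$\|\nabla\varphi(Y)-a(Y)\|_2=\|a(Y')-a(Y)\|_2\le e^{-4L}.$$
The square of the left side is the Fisher information of $e^{-V}$ relative to $q\propto e^{-|y|^2/4-\varphi(y)}$. The logarithmic Sobolev inequality for $q$ concludes the proof. ∎

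### C.3 Gluing

**Proposition C.3.** *Let $\eta=L^{-3}$ and $D\ge\sqrt L$. Let $\nu_0,\nu_1,\dots$ be finitely many $(L^4/2)$-strongly log-concave laws with pairwise $\mathcal W_2$-distances at most $D$. Then every mixture of the laws $q_j=\nu_j*\gamma_{1+\eta}$ is within total variation $Ce^{-L}$ of an H1 law with $\alpha=1-C/L$ and $2\sqrt M=(1+C/L)D$.*

*Proof.* Write $q_j=e^{-V_j}$, $H_j=V_j-V_0$ and $g_{ij}=|\nabla V_i-\nabla V_j|$.

**Step 1. Differences of scores.** View $q_j$ as the prior $\nu_j*\gamma_\eta$ observed with unit noise. This prior and all its posteriors are $1/(\eta+2L^{-4})$-strongly log-concave. Since $\nabla^2V_j$ is the identity minus the posterior covariance,
$$(1-2\eta)I\preceq\nabla^2V_j\preceq I .$$
In particular, $g_{ij}$ is $2\eta$-Lipschitz.

The quantity $g_{ij}$ is the distance between two posterior means. Apply $T_2$ to the posteriors, then the chain rule and (F3):
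$$\mathbb E_{q_j}g_{ij}^2\le2(\eta+2L^{-4})\,\mathrm{KL}(\nu_j*\gamma_\eta|\nu_i*\gamma_\eta)\le(1+2/L)D^2 .$$
Since $\mathcal W_2(q_0,q_j)\le D$, we get $\mathbb E_{q_0}g_{ij}\le(1+C/L)D$.

**Step 2. Reducing the number of components.** We have $\mathbb E_{q_0}H_j=\mathrm{KL}(q_0|q_j)\le D^2/2$ and $\mathbb E_{q_0}e^{-H_j}=1$. Hence $\mathbb E_{q_0}|H_j|\le D^2$. By Markov's inequality, the set $\{g_{0j}\le8D,\ |H_j|\le4D^2\}$ has $q_0$-mass at least $1/2$. Let $\rho$ be the distance to this set. Taylor's formula and concentration give
$$|H_j|\le CD^2+CD\rho+\eta\rho^2,\qquad q_0(\rho>r)\le2e^{-r^2/8}.\tag{4}$$
It follows that $\int q_j^2/q_0=\mathbb E_{q_0}e^{-2H_j}\le e^{CD^2}$.

Draw $n$ components independently according to the mixture weights. By Cauchy–Schwarz, the expected $L^1$-distance from their average to the mixture is at most $(e^{CD^2}/n)^{1/2}$. At a cost $e^{-L}$, we may therefore replace the mixture by $\frac1n\sum_{j=1}^nq_j$ with $\log n\le CD^2$. We keep $q_0$ as reference.

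**Step 3. A common typical set.** By concentration, $g_{ij}$ exceeds its mean by $D/L$ with $q_0$-probability at most $e^{-cL^4D^2}$. By (4) and a union bound, there is a set $G$ with $q_0(G)\ge1/2$ on which
$$g_{ij}\le(1+C/L)D,\qquad|H_j|\le CD^2\qquad(0\le i,j\le n).$$
Now let $\rho=\mathrm{dist}(\cdot,G)$. Then (4) holds for all $j$ with this $\rho$, and $g_{ij}\le(1+C/L)D+2\eta\rho$ everywhere.

**Step 4. Cutoff.** By Lasry and Lions (1986), a bounded $1$-Lipschitz function is uniformly within $u$ of a $1$-Lipschitz function whose gradient is $(C/u)$-Lipschitz, in any dimension. Apply this to a truncation of $\rho$, with $u=L^2D$, and compose with a smooth step function. We obtain $\chi:\mathbb R^d\to[0,1]$, equal to $1$ for $\rho\le L^2D$ and to $0$ for $\rho\ge CL^2D$, such that
$$|\nabla\chi|\le\frac C{L^2D},\qquad\mathrm{Lip}(\nabla\chi)\le\frac C{L^4D^2}.$$
Choose a smooth odd function $\psi$, equal to the identity on $[-LD^2,LD^2]$, with $0\le\psi'\le1$, $|\psi|\le2LD^2$ and $|\psi''|\le C/(LD^2)$. Set $\tilde H_j=\chi\,\psi(H_j)$, so that
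$$\nabla\tilde H_j=\chi\psi'(H_j)\nabla H_j+\psi(H_j)\nabla\chi .$$

The first term lies in the convex hull of $\nabla H_0=0,\nabla H_1,\dots,\nabla H_n$. On the support of $\chi$, this hull has diameter at most $(1+C/L)D$. The second term has norm at most $CD/L$. Differentiating once more, we obtain the global bounds
$$|\nabla\tilde H_i-\nabla\tilde H_j|\le D':=(1+C/L)D,\qquad\mathrm{Lip}(\nabla\tilde H_j)\le C/L.\tag{5}$$

By (4), there is a universal $C'$ such that $\int_{\rho>C'D}e^{|H_j|}dq_0\le e^{-L}$. On $\{\rho\le C'D\}$ we have $\tilde H_j=H_j$, because $L$ is large. Everywhere, $|\tilde H_j|\le|H_j|$. Therefore the probability density
$$e^{-U}\propto\frac1n\sum_{j=1}^ne^{-V_0-\tilde H_j}$$
is within $Ce^{-L}$ of the mixture.

**Step 5. The profile.** Let $\omega_j(x)\propto e^{-\tilde H_j(x)}$ be probability weights, so that $\nabla U=\nabla V_0+\sum_j\omega_j\nabla\tilde H_j$. For $r=|x-y|$, (5) gives
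$$\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge(1-C/L)r^2-D'r\,\mathrm{TV}(\omega(x),\omega(y)).$$
By (5) again, the ratios $\omega_j(x)/\omega_j(y)$ lie in an interval $[a,ae^{D'r}]$. They have mean $1$ under $\omega(y)$. Convexity of $u\mapsto(u-1)_+$ gives the classical bound
$$\mathrm{TV}(\omega(x),\omega(y))\le\frac{(1-a)(ae^{D'r}-1)}{a(e^{D'r}-1)}\le\tanh\frac{D'r}4 .$$
This is the lower bound in H1 with $2\sqrt M=D'$. The upper bound holds because $\nabla^2U$ is a weighted average of the $\nabla^2(V_0+\tilde H_j)$ minus a covariance. ∎

### C.4 Proof of Theorem 3.3

Rescale so that $s=L^2$, and hence $\sigma\le L^{-9}$. Condition the data on a ball of mass at least $1-e^{-L}$, and round to a finite grid with error at most $e^{-L}$. The resulting law $\pi$ satisfies (1) with defect $\Delta_1=\Delta+1$. Indeed, a law on the grid lifts to the ball, where its entropy relative to $\pi_{\rm data}$ is larger by at most $\log2$. This replacement changes $\mu_s$ by at most $2e^{-L}$ in total variation.

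Apply Lemma C.1 to $X\sim\pi$, with $\tau=L^{-8}$ and $\theta=1/2$. Let $\pi_j$ be the conditional laws and $k_j=\mathrm{KL}(\pi_j|\pi)$.

Suppose that $\mathbb P(J\in S)\ge e^{-L}$, and use the subscript $S$ for conditioning on this event. Put $k_S=\mathbb E_Sk_J$. Then
$$k_S=I_S(J;X)+\mathrm{KL}(\pi_S|\pi)\le I_S(J;X)+L .$$
Lemma C.1, (F3) and (1) give
$$\tfrac12I_S(J;X)\le I_S(J;X+\tau Z)\le\frac{\mathbb E_S\mathcal W_2^2(\pi_J,\pi)}{2\tau^2}\le\frac{\Delta_1^2+\sigma^2k_S}{\tau^2}.$$
Since $\sigma/\tau\le1/L$, we obtain $k_S\le4\Delta_1^2/\tau^2+2L$.

The labels for which $k_j$ exceeds this bound therefore have total mass less than $e^{-L}$. Discard them. By (1), the remaining components satisfy
$$\mathcal W_2(\pi_i,\pi_j)\le(1+4/L)\Delta_1+1 .$$

Each $\pi_j*\gamma_{\tau^2}$ satisfies $T_2(12L^{-16})$. Apply Proposition C.2 after dilating by $L^2$. It gives $(L^4/2)$-strongly log-concave laws $\nu_j$ with
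$$\mathrm{KL}(\pi_j*\gamma_{\tau^2+L^{-4}}\,|\,\nu_j)\le e^{-2L}.$$
By Pinsker's inequality and (F2), these approximations have error at most $e^{-L}$ in both total variation and $\mathcal W_2$. Proposition C.3 thus applies with $D=(1+4/L)\Delta+\sqrt L$.

Set $v=\tau^2+L^{-4}+L^{-3}+1\in[1,2]$. We have shown that $\pi*\gamma_v$ is within $Ce^{-L}$ of an H1 law with $\alpha\in[1/2,1]$ and range at most $(1+C/L)\Delta+C\sqrt L$. Convolve with $\gamma_{s^2-v}$ and apply Lemma B.1. The stated bounds follow, because $s^2=L^4$, $C\sqrt L\le s/L$ and $Ce^{-L}\le\varepsilon$. ∎

## D. Technical lemmata

It remains to prove (3). Throughout, $X$ is centered and satisfies $T_2(\delta)$ with $\delta=L^{-11}$. As before, $Y=X+Z$ and $m(Y)=\mathbb E[X|Y]$.

For a random vector $W$ with all moments, define an operator on polynomials by
$$\mathcal T_WP(z)=\mathbb EP(W+z).$$
These operators commute with each other and with derivatives. They are invertible, since $1-\mathcal T_W$ lowers the degree. Write $P_W=\mathcal T_W^{-1}P$, so that
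$$\mathbb E\nabla^kP_W(W)=\nabla^kP(0).$$
If $W$ has Poincaré constant at most $\lambda$, iterating the inequality gives
$$\|P(W)\|_2^2\le\sum_{k\ge0}\lambda^k|\mathbb E\nabla^kP(W)|^2.\tag{6}$$
The $P_W$ are Appell polynomials. For their use with the Poincaré inequality, see Liu and Li (2022) and the account in Li and Zadik (2026).

A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty groups. Let $\|\cdot\|_\flat$ be the largest operator norm of a flattening. Symmetrization does not increase this norm.

**Lemma D.1.** *The $L^2(\mathcal L(Y))$-distance from $m$ to polynomials of degree at most $L$ is at most*
$$e_L:=\sqrt d\,\big(2\delta(L+1)\big)^{(L+1)/2}.$$

*Proof.* Let $g(Y)$ have norm $1$ and be orthogonal to these polynomials. Expand $g(X+Z)=\sum_kg_k(X,Z)$ in Hermite degree in $Z$. Set
$$S_k=\sum_{j\le k}g_j,\qquad\bar S_k(z)=\mathbb ES_k(X,z).$$
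The coefficient tensor of $g_j$ is $\nabla^j(g*\gamma_1)(X)/j!$. The Poincaré inequality for $X$ therefore gives
$$\|S_k-\bar S_k\|_2^2\le\delta(k+1)\|S_{k+1}\|_2^2 .$$

For $k\le L$, let $P=\mathcal T_X^{-1}\bar S_k$. Since $P(X+Z)$ has degree at most $k$ in $Z$,
$$\|P(Y)-\bar S_k\|_2^2\le\delta\|\nabla P(Y)\|_2^2\le\delta k\|P(Y)\|_2^2 .$$
As $\delta k\le1/2$, Pythagoras' theorem gives $\|P(Y)-\bar S_k\|_2\le\|\bar S_k\|_2$. By orthogonality,
$$0=\mathbb E[S_kP(Y)]=\|\bar S_k\|_2^2+\mathbb E[(S_k-\bar S_k)(P(Y)-\bar S_k)].$$
Hence $\|\bar S_k\|_2\le\|S_k-\bar S_k\|_2$, and so $\|S_k\|_2^2\le2\delta(k+1)\|S_{k+1}\|_2^2$.

Iterating gives $|\mathbb E[g(Y)X_i]|\le\|S_0\|_2\le e_L/\sqrt d$. Take the supremum over $g$, and sum the squares over $i$. ∎

**Lemma D.2.** *Fix $A\ge1$. For $L$ large in terms of $A$, there is a scalar polynomial $F$ of degree at most $L+1$, with $F(0)=0$ and $\nabla F(0)=0$, such that*
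$$\|m(Y)-\nabla F_Y(Y)\|_2\le e^{-20L},\qquad\|\nabla^jF(0)\|_\flat\le\frac{CA^2}L(AL^4)^{-(j-2)}\quad(j\ge2).$$

*Proof.* All generating functions below are formal power series.

**Step 1. Cumulants.** Write
$$\mathcal K(u)=\log\mathbb Ee^{\langle u,X\rangle}=\sum_j\kappa_j[u^{\otimes j}],\qquad\Lambda(u,v)=\mathcal K(u+v)-\mathcal K(u)-\mathcal K(v),$$
and $e^{\langle u,x\rangle-\mathcal K(u)}=\sum_k\langle A_k(x),u^{\otimes k}\rangle$, with symmetric coefficients. By (6), $\|\langle A_k(X),S\rangle\|_2\le\delta^{k/2}|S|$. Thus the coefficient $\mathbb E[A_a\otimes A_b]$ of bidegree $(a,b)$ in $e^\Lambda-1$ has operator norm at most $\delta^{(a+b)/2}$. Only $a,b\ge1$ occur.

Give a series in $(u,v)$ the sum of the operator norms of its coefficients, with weights $(3\sqrt\delta)^{-a-b}$. This norm is submultiplicative, and $e^\Lambda-1$ has norm at most $1/4$. The logarithm series shows that $\Lambda$ has norm at most $1$. Its coefficients are $\binom{a+b}a\kappa_{a+b}$, so
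$$\|\kappa_j\|_\flat\le(3\sqrt\delta)^j.\tag{7}$$

**Step 2. The normal equations.** Let $P_Y$ be the orthogonal projection of $m$ onto polynomials of degree at most $L$. Since $\mathbb Em(Y)=0$, we can write $P(u)=\sum_{k=1}^LS_k[u^{\otimes k}]$, where $S_k$ has one output index and $k$ symmetric input indices.

Integration by parts gives $\mathbb E[(Y-P_Y(Y))\phi(Y)]=\mathbb E\nabla\phi(Y)$ whenever $\deg\phi\le L$. Apply this to the coefficients of $e^{\langle u,y\rangle}/\mathbb Ee^{\langle u,Y\rangle}$. The product of two such exponentials, with parameters $u$ and $v$, has mean $e^{\langle u,v\rangle+\Lambda(u,v)}$. Through degree $L$ we therefore get $(1+\mathcal R)(\mathrm{id}-P)=\mathrm{id}$, that is,
$$P=\mathcal R(\mathrm{id}-P),\qquad(\mathcal RH)(u)=\big[(e^{\Lambda(u,\nabla_z)}-1)H(z)\big]_{z=u}.\tag{8}$$

**Step 3. Bounding $\mathcal R$.** Each term of $\mathcal R$ contracts input indices of a central tensor with several cumulant tensors. Every cumulant has at least one contracted index and at least one free index. We claim that $\|\cdot\|_\flat$ is submultiplicative under these contractions. The argument orients the contraction, as in Mingo and Speicher (2012).

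Fix a flattening with the output index among the rows. It factors into three layers:

1. Apply the cumulants that have a free column index, mapping their column indices to their other indices.
2. Apply the central tensor, mapping its column indices and the indices received from the first layer to its other indices.
3. Apply the remaining cumulants, mapping their contracted indices to their free indices.

Each tensor is used through a flattening with two nonempty sides. Each layer is a tensor product of such flattenings and identities. This proves the claim.

Let $R=AL^5$ and $\mathsf N(P)=\sum_{k=1}^LR^k\|S_k\|_\flat$. In this norm, each derivative costs at most $L/R\le R$, and each factor $u$ costs $R$. By (7), the operator $\mathcal R$, truncated at degree $L$, has norm at most
$$\exp\Big(\sum_{j\ge2}(6R\sqrt\delta)^j\Big)-1\le C\delta R^2=CA^2/L.$$
Equation (8) then gives $\|S_k\|_\flat\le(CA^2/L)R^{1-k}$.

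**Step 4. Symmetrization.** Define $F$ by $F(0)=0$ and $\nabla F(u)=\sum_k(\mathrm{Sym}\,S_k)[u^{\otimes k}]$, where all $k+1$ indices are symmetrized. The flattening bound follows from $k!\le L^{k-1}$.

Since $m$ is a gradient, $\mathbb E\nabla^km(Y)$ is fully symmetric. Gaussian integration by parts, Bessel's inequality and Lemma D.1 give
$$|k!S_k-\mathbb E\nabla^km(Y)|^2\le k!\,e_L^2 .$$
Hence $|S_k-\mathrm{Sym}\,S_k|^2\le e_L^2/k!$. By (6) with $\lambda=2$,
$$\|m(Y)-\nabla F_Y(Y)\|_2\le(CL)^{L/2}e_L\le e^{-20L}.\qquad∎$$

**Lemma D.3.** *Let $p\ge L^2$ be twice an odd integer, and suppose that $\|\nabla^jF(0)\|_\flat\le b\,(8p\sqrt\lambda)^{-(j-2)}$ for $j\ge2$. Let $W_t=W+th$, where $(W,h)$ is finitely valued. Suppose that, for an independent Gaussian vector $\xi$, every $W_t+\xi$ with $t\in[0,1]$ has Poincaré constant at most $\lambda$. Then*
$$\|\nabla F_{W_1}(W_1)-\nabla F_{W_0}(W_0)\|_2\le Cb\,\|h\|_{2p/(p-2)}.$$

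*Proof.* Let $V$ have Poincaré constant at most $\lambda$, and let $\|\cdot\|_{(p)}$ be the $L^p$ norm of the Schatten $p$-norm. We first recall the argument of Huang and Tropp (2021). For a matrix polynomial $B$, it gives
$$\|B(V)-\mathbb EB(V)\|_{(p)}\le p\sqrt\lambda\,\max\big(\|\mathrm{row}_i(\partial_iB)\|_{(p)},\|\mathrm{col}_i(\partial_iB)\|_{(p)}\big).\tag{9}$$

Write $p=2r$. Let $S$ be the symmetric dilation of $B(V)-B(V')$, with $V'$ an independent copy of $V$. Since $r$ is odd, $\mathbb ES^r=0$. Apply the Poincaré inequality to the entries of $S^r$, and use
$$\Big|\frac{x^r-y^r}{x-y}\Big|^2\le\frac{r^2}2(x^{2r-2}+y^{2r-2})$$
in an eigenbasis of $S$. This yields
$$\mathbb E\,\mathrm{tr}\,S^{2r}\le\lambda r^2\,\mathbb E\,\mathrm{tr}\Big(S^{2r-2}\sum_i(\partial_iS)^2\Big),$$
where $i$ runs over the coordinates of $(V,V')$. Hölder's and Jensen's inequalities give (9).

Let $n_j$ be the largest $\|\cdot\|_{(p)}$-norm of a flattening of $\nabla^jF_V(V)$. The row and the column in (9) are flattenings of the next derivative, and $d^{1/p}\le2$. Thus
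$$n_j\le2^j\|\nabla^jF(0)\|_\flat+p\sqrt\lambda\,n_{j+1}.$$
Downward induction gives $n_j\le8b\,(4p\sqrt\lambda)^{-(j-2)}$.

Now set $V_t=W_t+\xi$ and $G_t=\nabla F_{V_t}$. Differentiating $\mathcal T_{V_t}G_t=\nabla F$ gives
$$\mathbb E\nabla^k(\partial_tG_t)(V_t)=-\mathbb E[\nabla^{k+1}G_t(V_t)h].$$
By Hölder's inequality and (6),
$$\Big\|\frac d{dt}G_t(V_t)\Big\|_2\le\Big(n_2+\big(\textstyle\sum_k\lambda^kn_{k+2}^2\big)^{1/2}\Big)\|h\|_{2p/(p-2)}\le Cb\|h\|_{2p/(p-2)}.$$
Integrate in $t$. Averaging $G_t(V_t)$ over $\xi$ gives $\nabla F_{W_t}(W_t)$, so Jensen's inequality concludes the proof. ∎

The next lemma supplies paths to which Lemma D.3 applies.

**Lemma D.4.** *Let $\bar\pi$ be finitely supported. Suppose that for every $W\sim\bar\pi$ and every label $J$,*
$$\big(\mathbb E\,\mathcal W_2^2(\mathcal L(W|J),\bar\pi)\big)^{1/2}\le2\sqrt{I(J;W)}+\zeta.\tag{10}$$
*Let $Y_0,Y_0'\sim\bar\pi$ satisfy $\|Y_0-Y_0'\|_2\le\ell$, where $\ell\ge2\zeta$, and let $N\ge1$. Then there are a label $J$ and variables $Y_n,Y_n'\sim\bar\pi$, for $1\le n\le N+1$, such that:*

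1. *$\|Y_n-Y_{n-1}\|_2$ and $\|Y_n'-Y_{n-1}'\|_2$ are at most $40^{-n}\ell+2\zeta$;*
2. *each of $Y_{N+1}$ and $Y_{N+1}'$ is independent of $J$;*
3. *there is an independent Gaussian vector $\xi$ such that, for every point $W$ of the polygonal path $Y_N,\dots,Y_0,Y_0',\dots,Y_N'$, the law of $W+\xi$ given $J$ has Poincaré constant at most $CN^2$.*

*Proof.* Set
$$\beta=\frac1{4(N+1)},\qquad\theta_n=\frac14+(n+1)\beta,\qquad\tau=\frac{80}{\sqrt\beta},\qquad\ell_0=\ell,\qquad\ell_{n+1}=\frac{\ell_n}{40}+\zeta .$$

Apply Lemma C.1 to $\mathbf W_0=(Y_0,Y_0'-Y_0)$ with parameters $(\tau,\theta_0)$. Call the label $J_0$, and let $I_0=I(J_0;\mathbf W_0)$. The chain rule, (F3) and (10) give
$$\theta_0I_0\le I(J_0;Y_0+\tau Z)+\frac{\ell^2}{2\tau^2}\le\frac{4I_0+\zeta^2+\ell^2/2}{\tau^2}.$$
Hence $I_0\le\ell_0^2/(\beta\tau^2)$.

We continue inductively. Each $J_n$ will refine $J_{n-1}$, the laws of $\mathbf W_n$ given $J_n$ will be $(\tau,\theta_n)$-mixing, and
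$$I_n:=I(J_n;\mathbf W_n|J_{n-1})\le\ell_n^2/(\beta\tau^2).$$
Here $J_{-1}$ is constant. Each of $Y_n,Y_n'$ will be a function of $\mathbf W_n$ independent of $J_{n-1}$.

These properties give $I(J_n;Y_n)\le I_n$. Conditionally on $J_n$, couple $Y_n$ optimally with a variable $Y_{n+1}$ of law $\bar\pi$. Then $Y_{n+1}$ is independent of $J_n$. By (10), it lies within $2\sqrt{I_n}+\zeta\le\ell_{n+1}$ of $Y_n$ in $L^2$. Construct $Y_{n+1}'$ in the same way.

If $n<N$, let
$$\mathbf W_{n+1}=(\mathbf W_n,\ Y_{n+1}-Y_n,\ Y_{n+1}'-Y_n').$$
Apply Lemma C.1 conditionally on each value of $J_n$, with parameters $(\tau,\theta_{n+1})$, to obtain $J_{n+1}$. The old blocks are $(\tau,\theta_n)$-mixing given $J_n$, and (F3) bounds the information in the two new blocks. Therefore
$$\theta_{n+1}I_{n+1}\le\theta_nI_{n+1}+\ell_{n+1}^2/\tau^2,$$
which closes the induction.

Take $J=J_N$. Claims 1 and 2 follow from the construction. Given $J$, the vector $\mathbf W_N+\tau Z$ satisfies $T_2(12\tau^2)$. Every point of the path is a linear combination of the $2N+2$ blocks of $\mathbf W_N$, with coefficients in $[0,1]$. Claim 3 follows from (F1), after adding independent noise to reach $\xi\sim\gamma_{(2N+2)\tau^2}$. ∎

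**Lemma D.5.** *The estimates (3) hold.*

*Proof.* Take $F$ from Lemma D.2, with a universal $A$ chosen in Step 2. Choose $b=C/L\in[1/L,1]$ at least as large as the prefactor in its flattening bound.

Let $[Y]$ be a finitely valued function of $Y$ that approximates it, and let $\bar\pi$ be its law. Since $Y$ satisfies $T_2(2)$, the law $\bar\pi$ satisfies (10) for any $\zeta\ge2\|[Y]-Y\|_2$. To see this, extend a label of $[Y]$ so that it is conditionally independent of $Y$ given $[Y]$. We may also assume $\|[Y]\|_r\le Cr\sqrt d$ for all $r\ge2$.

Put $G=\nabla F_{[Y]}$. Define
$$\Phi(\ell)=\sup\|G(W)-G(W')\|_2,\qquad\Psi(\ell)=\sup\big|\mathbb E\langle G(W),W'-W\rangle\big|,$$
where the suprema run over $W,W'\sim\bar\pi$ with $\|W-W'\|_2\le\ell$.

For a label $J$, let $\mathcal T$ be the operator associated with $\mathcal L(W|J)$, and set
$$G(W|J)=(\mathcal T^{-1}\nabla F)(W),\qquad\mathcal C(W|J)=\mathbb E\big[((\log\mathcal T)F)(0)\big].$$
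Since the operators commute, along $W_t=W+th$ we have
$$\frac d{dt}\mathcal C(W_t|J)=\mathbb E\langle G(W_t|J),h\rangle.\tag{11}$$

**Step 1. A crude bound.** There is $Q=e^{C_1L^2}$, with $C_1\ge2$ universal and independent of $A$, such that for all $W,W'\sim\bar\pi$ and every label $J$, we have $\|G(W)\|_2\le Q$ and
$$\|G(W|J)-G(W'|J)\|_2+|\mathcal C(W|J)-\mathcal C(W'|J)|\le Q\|W-W'\|_2^{1/3}.\tag{12}$$

To prove this, expand $\mathcal T^{-1}$ and $\log\mathcal T$ in powers of $1-\mathcal T$. On our polynomials, each is a combination of $1,\mathcal T,\dots,\mathcal T^{L+1}$, with coefficients of total size at most $2^{L+2}$. Each power is an average over sums of conditionally independent replicas. Take these replicas jointly for the pair $(W,W')$.

Every replica has unconditional marginals $\bar\pi$, and $|\nabla F(x)|+\|\nabla^2F(x)\|_{\rm op}\le C(1+|x|)^L$. The mean value theorem and Hölder's inequality bound the left side of (12) by $(CLd)^{CL}\|W-W'\|_3$. Interpolation between $L^2$ and $L^4$ gives (12). The same expansion bounds $\|G(W)\|_2$.

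**Step 2. Parameters.** Set $\ell_*=Q^{-24}$ and $\zeta=Q^{-200}$, and take $[Y]$ fine enough for (10). Choose $N=O(L^2)$ with $40^{-N}Q\le\zeta$. Let $\lambda=CN^2$ be the constant of Lemma D.4, and let $p\in[L^2,L^2+4]$ be twice an odd integer. Finally, fix a universal $A$ with $AL^4\ge8p\sqrt\lambda$.

If $h$ is a difference of two variables with law $\bar\pi$, interpolation gives
$$\|h\|_{2p/(p-2)}\le(\|h\|_2+\zeta)\big(C\sqrt d/\zeta\big)^{4/p}\le C(\|h\|_2+\zeta).\tag{13}$$

**Step 3. Two recursions.** Let $\ell_*\le\ell\le Q$, and apply Lemma D.4 to a coupling $(Y_0,Y_0')$ of cost at most $\ell$. Write $\tilde Y=Y_{N+1}$ and $\tilde Y'=Y_{N+1}'$. These variables lie within $\ell/16$ of $Y_0$ and $Y_0'$ respectively. The polygonal path has $L^2$-length at most $2\ell$, and its endpoints lie within $3\zeta$ of $\tilde Y$ and $\tilde Y'$.

Independence from $J$ gives
$$G(\tilde Y|J)=G(\tilde Y),\qquad G(\tilde Y'|J)=G(\tilde Y'),\qquad\mathcal C(\tilde Y|J)=\mathcal C(\tilde Y'|J).$$
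By (12), passing from the endpoints of the path to $\tilde Y,\tilde Y'$ costs at most $Q(3\zeta)^{1/3}\le b\ell_*^2$ at each end.

Apply Lemma D.3 on each segment, conditionally on $J$. Average by Jensen's inequality and use (13). For every point $W$ of the path, and also for $W=\tilde Y'$, we get
$$\|G(W|J)-G(\tilde Y)\|_2\le Cb\ell.\tag{14}$$
In particular,
$$\Phi(\ell)\le Cb\ell+2\Phi(\ell/16).\tag{15}$$

Next integrate (11) along the path. The values of $\mathcal C$ at its endpoints differ by at most $2b\ell_*^2$. By (14), we may replace $G(W_t|J)$ by $G(\tilde Y)$ at a cost $Cb\ell^2$. Hence
$$\big|\mathbb E\langle G(\tilde Y),\tilde Y'-\tilde Y\rangle\big|\le Cb\ell^2 .$$
Now split
$$Y_0'-Y_0=(\tilde Y-Y_0)+(\tilde Y'-\tilde Y)+(Y_0'-\tilde Y'),$$
and pair each term with $G(Y_0)$. In the second term replace $G(Y_0)$ by $G(\tilde Y)$, and in the third replace it by $G(Y_0')$. This gives
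$$\Psi(\ell)\le Cb\ell^2+C\ell\,\Phi(\ell)+2\Psi(\ell/16).\tag{16}$$

**Step 4. Conclusion.** For $\ell\le\ell_*$, Step 1 gives $\Phi(\ell),\Psi(\ell)\le Q^{-1}\ell^{1/4}$. Since $2(\ell/16)^{1/4}=\ell^{1/4}$, induction using (15) and (16) yields, for $\ell\le Q$,
$$\Phi(\ell)\le Cb\ell+Q^{-1}\ell^{1/4},\qquad\Psi(\ell)\le Cb\ell^2+CQ^{-1}(\ell^{5/4}+\ell^{1/4}).$$
Every coupling has $\ell\le C\sqrt d$, so the terms containing $Q^{-1}$ are at most $e^{-L^2}$.

Apply these bounds to $([Y],[Y'])$, and let $[Y]\to Y$ in every $L^r$. The coefficients of $G$ are polynomials in moments, so they converge to those of $\nabla F_Y$. Finally, replace $\nabla F_Y$ by $m$ using Lemma D.2. This proves (3). ∎
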